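# A short proof of the infill asymptotics for adaptive kernel estimators of spatial intensity

Claude

*Autonomous unpublished manuscript*

## Summary

Van Lieshout (2021) expanded the bias and variance of Abramson's adaptive kernel estimator, with a Beta kernel and with weights computed from the true intensity, for a growing number of independent copies of a point process. We give a short proof of these expansions in every dimension, with the original remainder terms. The hypotheses are also unchanged: a sufficiently smooth kernel, a bounded pair correlation function, and a smooth intensity function that is bounded and bounded away from zero. All bias coefficients are obtained by moving one derivative outside one integral. No integration by parts or inverse function theorem is needed.

*Key words:* adaptive kernel estimator; bias; infill asymptotics; intensity function; Kramers–Moyal expansion; square root law.

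## 1. Introduction

A kernel estimator with a fixed bandwidth $h$ and a symmetric non-negative kernel typically has a bias of order $h^2$. Abramson (1982) found that this term disappears if each observation receives a bandwidth inversely proportional to the square root of the density at its location. Given enough smoothness, and provided that distant observations are prevented from contributing, the bias is then of order $h^4$ (Hall, Hu & Marron 1995). Van Lieshout (2021) established the corresponding result for the intensity function of a replicated point process whose points may interact.

Two types of proof are in use. The direct one expands the integrand in the mean of the estimator by the chain rule. This produces integrals of monomials against derivatives of the kernel, which are evaluated by parts and found to cancel at order two. Giné & Sang (2010), following Novak (1999), argue in this way on the line. Van Lieshout (2021) does so in $\mathbb{R}^d$ with the help of four lemmas on Beta kernels.

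The second type is more conceptual and yields a formula for the coefficients of all orders. It is due to McKay (1993a,b); see also Hall (1990) and Jones, McKay & Hu (1994). We rely on the account in Giné & Sang (2013, Proposition 1). There, the argument of the kernel is locally inverted to show that an expansion exists, uniformly in the point of estimation. The coefficients are then identified by integrating against a test function, expanding a second time and integrating by parts. The inversion costs a derivative: an expansion to order four is obtained for weight functions with five derivatives, which van Lieshout's theorem does not assume. On the line, Hoffmann & Jones (2015) identify the coefficients by a contour integral instead.

The aim of this note is to show that the cancellations of the first proof, and the inversion and test functions of the second, can all be avoided. We regard the mean as a function of the bandwidth and differentiate it at zero. At that point, the derivatives that fall on the weight function can be taken outside the integral, and what remains inside is a moment of a rescaled kernel. The device is borrowed from the usual derivation of the Kramers–Moyal expansion for jump processes (Kramers 1940; Moyal 1949; van Kampen 2007, Chapter VIII). The resulting formula is McKay's, and the rescaling of moments also occurs in the test function calculation. Our contribution is the observation that this step can be carried out directly at the point of estimation and is then essentially the whole proof.

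Section 2 fixes the notation and Section 3 states the results. An example and some comments follow in Section 4. The proofs are in Section 5 and use only calculus and the definition of the moment measures.

## 2. Adaptive kernel estimation

### 2.1. Kernel estimators

Let $\Phi_1,\Phi_2,\ldots$ be independent and identically distributed simple point processes, observed in a non-empty bounded open set $W\subset\mathbb{R}^d$, and fix $\mathbf{x}_0\in W$. For a kernel $\kappa$, a bandwidth $h>0$ and a weight function $c:W\to(0,\infty)$, the adaptive estimator of the intensity at $\mathbf{x}_0$ is

$$
\hat\lambda_n(\mathbf{x}_0)=\frac1n\sum_{i=1}^n\sum_{\mathbf{y}\in\Phi_i\cap W}f_h(\mathbf{y}),\qquad
f_h(\mathbf{y})=\frac{c(\mathbf{y})^d}{h^d}\,\kappa\!\left(\frac{\mathbf{x}_0-\mathbf{y}}{h}\,c(\mathbf{y})\right). \tag{1}
$$

### 2.2. First- and second-order moments

Assume that the first two factorial moment measures of $\Phi_1$ are locally finite, with densities $\lambda(\mathbf{y})$ and $\lambda(\mathbf{y})\lambda(\mathbf{z})g(\mathbf{y},\mathbf{z})$. Here $\lambda$ is the intensity function and $g$ the pair correlation function (Chiu *et al.* 2013). Suppose that $\lambda$, $g$ and $f_h$ are bounded. Splitting the square of a sum into diagonal and off-diagonal terms, and using the independence of the copies, we obtain

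$$
\mathrm{E}\,\hat\lambda_n(\mathbf{x}_0)=\int_W f_h(\mathbf{y})\lambda(\mathbf{y})\,d\mathbf{y}, \tag{2}
$$

$$
n\operatorname{var}\hat\lambda_n(\mathbf{x}_0)=\int_W f_h(\mathbf{y})^2\lambda(\mathbf{y})\,d\mathbf{y}
+\int_W\!\int_W f_h(\mathbf{y})f_h(\mathbf{z})\{g(\mathbf{y},\mathbf{z})-1\}\lambda(\mathbf{y})\lambda(\mathbf{z})\,d\mathbf{y}\,d\mathbf{z}. \tag{3}
$$

### 2.3. The Beta class

Throughout, $\kappa=\kappa^\gamma$ is the probability density proportional to $(1-\|\mathbf{z}\|^2)^\gamma$ on the closed unit ball $b(\mathbf{0},1)$ and zero elsewhere. It belongs to $\mathcal{C}^k(\mathbb{R}^d)$ when $\gamma>k$. Write

$$
Q(d,\gamma)=\int_{\mathbb{R}^d}\kappa(\mathbf{z})^2\,d\mathbf{z},\qquad
\mu_{i_1\cdots i_j}=\int_{\mathbb{R}^d}z_{i_1}\cdots z_{i_j}\,\kappa(\mathbf{z})\,d\mathbf{z}.
$$

Since $\kappa$ is even, these moments vanish for odd $j$. Under $\kappa$, the coordinate $z_1$ has a density proportional to $(1-z_1^2)^{\gamma+(d-1)/2}$. Thus $z_1^2$ has the Beta distribution with parameters $1/2$ and $\gamma+(d+1)/2$, and

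$$
V_4(d,\gamma):=\mu_{1111}=\frac{3}{(d+2\gamma+2)(d+2\gamma+4)}.
$$

## 3. Infill asymptotics

We work under the following conditions.

**Assumption A.** The factorial moment measures are as in Section 2.2, $g$ is bounded on $W\times W$, and $0<\underline\lambda\leqslant\lambda\leqslant\bar\lambda<\infty$ on $W$. The weight function in (1) is Abramson's,

$$
c(\mathbf{y})=\{\lambda(\mathbf{y})/\lambda(\mathbf{x}_0)\}^{1/2},
$$

and the bandwidths $h=h_n$ satisfy $h_n\to0$ and $nh_n^d\to\infty$.

Partial derivatives are denoted by $D_{i_1\cdots i_j}$, and we set

$$
c_j(\mathbf{u})=\sum_{i_1,\ldots,i_j=1}^d u_{i_1}\cdots u_{i_j}\,D_{i_1\cdots i_j}c(\mathbf{x}_0).
$$

The next two statements are Theorems 1 and 2 of van Lieshout (2021), where $c_j(\mathbf{u})$ is written $D^jc(\mathbf{x}_0)(u^{(j)})$.

**Theorem 1.** *Suppose that Assumption A holds, $\lambda\in\mathcal{C}^2(W)$ and $\gamma>2$. Then, as $n\to\infty$,*

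(i) $\operatorname{bias}\hat\lambda_n(\mathbf{x}_0)=o(h_n^2)$;

(ii) $\operatorname{var}\hat\lambda_n(\mathbf{x}_0)=\lambda(\mathbf{x}_0)Q(d,\gamma)(nh_n^d)^{-1}+O(n^{-1}h_n^{1-d})$.

More smoothness gives the leading term of the bias.

**Theorem 2.** *Suppose that Assumption A holds, $\lambda\in\mathcal{C}^4(W)$ and $\gamma>5$, and that the fourth-order partial derivatives of $c$ are Hölder continuous on $W$ with index $\alpha\in(0,1]$. Put $g_{\mathbf{u}}(v)=v^{d+2}\kappa(v\mathbf{u})$ and, with $c_j=c_j(\mathbf{u})$,*

$$
A(\mathbf{u};\mathbf{x}_0)=\frac{g_{\mathbf{u}}'(1)}{24}\,c_4
+\frac{g_{\mathbf{u}}''(1)}{2}\left(\frac{c_1c_3}{3}+\frac{c_2^2}{4}\right)
+\frac{g_{\mathbf{u}}'''(1)}{4}\,c_1^2c_2
+\frac{g_{\mathbf{u}}^{(4)}(1)}{24}\,c_1^4 .
$$

*Then $A(\cdot\,;\mathbf{x}_0)$ is integrable and, as $n\to\infty$,*

(i) $\operatorname{bias}\hat\lambda_n(\mathbf{x}_0)=\lambda(\mathbf{x}_0)\,h_n^4\int_{\mathbb{R}^d}A(\mathbf{u};\mathbf{x}_0)\,d\mathbf{u}+O(h_n^{4+\alpha})$;

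(ii) $\operatorname{var}\hat\lambda_n(\mathbf{x}_0)=\lambda(\mathbf{x}_0)Q(d,\gamma)(nh_n^d)^{-1}+O(n^{-1}h_n^{1-d})$.

Van Lieshout evaluates the integral of $A$ separately for $d=1$ and $d=2$. Our proof gives it in all dimensions, in a form that agrees with McKay's for densities. Let $\Delta$ denote the Laplacian.

**Proposition 1.** *Under the conditions of Theorem 2, the coefficient $B=\lambda(\mathbf{x}_0)\int_{\mathbb{R}^d}A(\mathbf{u};\mathbf{x}_0)\,d\mathbf{u}$ of $h_n^4$ is*

$$
B=\frac{V_4(d,\gamma)}{24}\,\lambda(\mathbf{x}_0)\,\Delta^2(c^{-2})(\mathbf{x}_0)
=\frac{\lambda(\mathbf{x}_0)^2\,\Delta^2(1/\lambda)(\mathbf{x}_0)}{8(d+2\gamma+2)(d+2\gamma+4)} .
$$

Propositions 1 and 2 of van Lieshout (2021) are this formula written out by the chain rule. In particular, the planar constants $C_4$ and $C_2$ of that paper are the values at $\mathbf{x}_0$ of $(D_{1111}+D_{2222})(c^{-2})/24$ and $D_{1122}(c^{-2})/4$. The remaining asymptotic results of that paper are collected in the following corollary.

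**Corollary 1.** *Under the conditions of Theorem 2,*

$$
\operatorname{mse}\hat\lambda_n(\mathbf{x}_0)=B^2h_n^8+\frac{\lambda(\mathbf{x}_0)Q(d,\gamma)}{nh_n^d}+O(h_n^{8+\alpha})+O(n^{-1}h_n^{1-d})
$$

*and $\hat\lambda_n(\mathbf{x}_0)=\lambda(\mathbf{x}_0)+O(h_n^4)+O_P(n^{-1/2}h_n^{-d/2})$. If $B\neq0$, the sum of the two leading terms of the mean squared error is smallest at*

$$
h_n^*=\left(\frac{d\,\lambda(\mathbf{x}_0)Q(d,\gamma)}{8nB^2}\right)^{1/(d+8)} .
$$

## 4. Discussion and example

### 4.1. Theoretical example

Let $\lambda(\mathbf{y})=\exp(a+\mathbf{b}^\top\mathbf{y})$. Then $\Delta^2(1/\lambda)=\|\mathbf{b}\|^4/\lambda$, so $B=V_4(d,\gamma)\lambda(\mathbf{x}_0)\|\mathbf{b}\|^4/24$. The log-Gaussian Cox example of van Lieshout (2021) has $d=2$, $\gamma=6$ and $\mathbf{b}=-(\beta,\beta)^\top$. In that case $V_4=1/96$ and $Q=49/(13\pi)$, which gives

$$
B=\frac{\lambda(\mathbf{x}_0)\beta^4}{576},\qquad h_n^*\approx3.16\,\{n\lambda(\mathbf{x}_0)\beta^8\}^{-1/10},
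$$

in agreement with the bandwidth reported there.

### 4.2. Discussion

The proof makes the role of the square root visible. For a general smooth weight function, Lemma 1 below expresses the coefficient of $h^j$ in the mean through the $j$th derivatives of $\lambda/c^j$. The odd orders vanish by symmetry, and Abramson's choice makes $\lambda/c^2$ constant.

The proofs of the two theorems use only that $\kappa$ is an even, compactly supported probability density with two, respectively five, continuous derivatives. The inversion argument has the advantage that it does not differentiate the kernel, whereas ours needs no fifth derivative of the weight function. As in the original theorems, $c$ is built from the true intensity. The error caused by a pilot estimator is not considered.

## 5. Proofs

### 5.1. An auxiliary lemma

In this subsection, $c$ may be any measurable weight function that is bounded and bounded away from zero. Let $r=1/\inf_Wc$ and $K=b(\mathbf{0},r)$. Then $\kappa(c(\mathbf{y})\mathbf{u})=0$ for all $\mathbf{y}\in W$ and $\mathbf{u}\notin K$. Choose $\delta>0$ such that the closed ball $b(\mathbf{x}_0,\delta r)$ lies in $W$, and define

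$$
G(\mathbf{y},\mathbf{u})=\lambda(\mathbf{y})\,c(\mathbf{y})^d\,\kappa(c(\mathbf{y})\mathbf{u}),\qquad
F(t)=\int_K G(\mathbf{x}_0+t\mathbf{u},\mathbf{u})\,d\mathbf{u},\quad |t|\leqslant\delta .
$$

For $0<h<\delta$, the function $f_h$ vanishes outside $\mathbf{x}_0+hK\subset W$. Since $\kappa$ is even, the substitution $\mathbf{y}=\mathbf{x}_0+h\mathbf{u}$ in (2) gives

$$
\mathrm{E}\,\hat\lambda_n(\mathbf{x}_0)=F(h). \tag{4}
$$

**Lemma 1.** *If $\lambda,c\in\mathcal{C}^k(W)$ and $\kappa\in\mathcal{C}^k(\mathbb{R}^d)$, then $F\in\mathcal{C}^k(-\delta,\delta)$, $F(0)=\lambda(\mathbf{x}_0)$ and*

$$
F^{(j)}(0)=\sum_{i_1,\ldots,i_j=1}^d\mu_{i_1\cdots i_j}\,D_{i_1\cdots i_j}\!\left(\frac{\lambda}{c^{\,j}}\right)(\mathbf{x}_0),\qquad 1\leqslant j\leqslant k. \tag{5}
$$

**Proof.** The function $G$ is of class $\mathcal{C}^k$ on $W\times\mathbb{R}^d$ and $K$ is compact, so integration over $K$ commutes with up to $k$ differentiations in $t$ or in $\mathbf{y}$. With $D$ acting on the first argument of $G$ only, we obtain the continuous derivatives

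$$
F^{(j)}(t)=\sum_{i_1,\ldots,i_j}\int_K u_{i_1}\cdots u_{i_j}\,(D_{i_1\cdots i_j}G)(\mathbf{x}_0+t\mathbf{u},\mathbf{u})\,d\mathbf{u}.
$$

At $t=0$ the first argument no longer depends on $\mathbf{u}$, so $D_{i_1\cdots i_j}$ can be taken outside the integral. Each summand is therefore the derivative $D_{i_1\cdots i_j}$, at $\mathbf{y}=\mathbf{x}_0$, of

$$
\int_K u_{i_1}\cdots u_{i_j}\,\lambda(\mathbf{y})\,c(\mathbf{y})^d\,\kappa(c(\mathbf{y})\mathbf{u})\,d\mathbf{u}
=\mu_{i_1\cdots i_j}\,\frac{\lambda(\mathbf{y})}{c(\mathbf{y})^{j}} .
$$

The equality is the substitution $\mathbf{z}=c(\mathbf{y})\mathbf{u}$; recall that the integrand vanishes outside $K$. For $j=0$, the same substitution gives $F(0)=\lambda(\mathbf{x}_0)$. $\square$

### 5.2. Proofs of the theorems and their consequences

From now on $c$ is Abramson's weight function. It is as smooth as $\lambda$, and it satisfies $c(\mathbf{x}_0)=1$ and $\lambda/c^2\equiv\lambda(\mathbf{x}_0)$. We write $h=h_n$ and take $n$ so large that $h<\delta$.

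**Proof of Theorem 1.** Apply Lemma 1 with $k=2$. We have $F'(0)=0$ because the first moments of $\kappa$ vanish, and $F''(0)=0$ because $\lambda/c^2$ is constant. By Taylor's theorem, $F(h)=\lambda(\mathbf{x}_0)+o(h^2)$, which by (4) is (i).

For (ii), the substitution $\mathbf{y}=\mathbf{x}_0+h\mathbf{u}$ turns the first term of (3) into $h^{-d}H(h)$, where

$$
H(t)=\lambda(\mathbf{x}_0)\int_K c(\mathbf{x}_0+t\mathbf{u})^{2d+2}\,\kappa\big(c(\mathbf{x}_0+t\mathbf{u})\mathbf{u}\big)^2\,d\mathbf{u}.
$$

The integrand is continuously differentiable, so $H(h)=H(0)+O(h)=\lambda(\mathbf{x}_0)Q(d,\gamma)+O(h)$. By (2) and (4), the second term of (3) is at most $F(h)^2\sup|g-1|$ in absolute value. This is $O(1)$, hence $O(h^{1-d})$. Division by $n$ completes the proof. $\square$

**Proof of Theorem 2.** Part (ii) and the identities $F'(0)=F''(0)=0$ were proved above. Lemma 1 now applies with $k=4$, and $F'''(0)=0$ because the third moments of $\kappa$ vanish. By (4) and Taylor's theorem,

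$$
\operatorname{bias}\hat\lambda_n(\mathbf{x}_0)=\frac{h^4}{24}\,F^{(4)}(\theta h)\quad\text{for some }\theta\in(0,1). \tag{6}
$$

It remains to compare $F^{(4)}$ with the integral of $A$. Put $p=p(t)=c(\mathbf{x}_0+t\mathbf{u})$, so that $G(\mathbf{x}_0+t\mathbf{u},\mathbf{u})=\lambda(\mathbf{x}_0)g_{\mathbf{u}}(p)$. The chain rule gives

$$
F^{(4)}(t)=\lambda(\mathbf{x}_0)\int_K\Big[g_{\mathbf{u}}'(p)\,p^{(4)}+g_{\mathbf{u}}''(p)\{4p'p'''+3(p'')^2\}+6g_{\mathbf{u}}'''(p)(p')^2p''+g_{\mathbf{u}}^{(4)}(p)(p')^4\Big]d\mathbf{u}.
$$

As $p(0)=1$ and $p^{(j)}(0)=c_j(\mathbf{u})$, the bracket equals $24A(\mathbf{u};\mathbf{x}_0)$ at $t=0$. The function $A$ is continuous in $\mathbf{u}$ and vanishes outside $b(\mathbf{0},1)\subseteq K$, so it is integrable.

All factors in the bracket are bounded on the compact set $\{|t|\leqslant\delta,\ \mathbf{u}\in K\}$. By the Hölder condition, $p^{(4)}(t)-p^{(4)}(0)=O(|t|^\alpha)$ uniformly in $\mathbf{u}\in K$. Since $c\in\mathcal{C}^4$ and $\kappa\in\mathcal{C}^5$, every other factor has a $t$-derivative that is continuous on this compact set. Such a factor differs from its value at $t=0$ by $O(|t|)$, again uniformly. Hence

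$$
F^{(4)}(t)=24\,\lambda(\mathbf{x}_0)\int_{\mathbb{R}^d}A(\mathbf{u};\mathbf{x}_0)\,d\mathbf{u}+O(|t|^\alpha), \tag{7}
$$

and (i) follows from (6). $\square$

**Proof of Proposition 1.** By (7), $B=F^{(4)}(0)/24$. The rotation invariance of $\kappa$ yields the polynomial identity

$$
\sum_{i,j,k,l}\mu_{ijkl}\,a_ia_ja_ka_l=\int_{\mathbb{R}^d}(\mathbf{a}^\top\mathbf{z})^4\kappa(\mathbf{z})\,d\mathbf{z}=V_4(d,\gamma)\,\|\mathbf{a}\|^4,\qquad\mathbf{a}\in\mathbb{R}^d.
$$

Partial derivatives commute, so $\sum\mu_{ijkl}D_{ijkl}=V_4(d,\gamma)\Delta^2$ on $\mathcal{C}^4(W)$. Now use (5) with $j=4$ and $\lambda/c^4=\lambda(\mathbf{x}_0)c^{-2}=\lambda(\mathbf{x}_0)^2/\lambda$. $\square$

**Proof of Corollary 1.** The mean squared error is the variance plus the squared bias, and both are given by Theorem 2. The stochastic expansion follows from the same theorem and Chebyshev's inequality. If $B\neq0$, the function $h\mapsto B^2h^8+\lambda(\mathbf{x}_0)Q(d,\gamma)/(nh^d)$ is strictly convex on $(0,\infty)$ and its derivative vanishes at $h_n^*$. $\square$
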